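# Generalized Zonal Kernels of Optimal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized zonal kernel (GZK) of order $s$, as defined by Han, Zandieh and Avron, attaches $s$ radial factors to each Gegenbauer polynomial. The Gaussian kernel has infinite order, and their approximation of it has order quadratic in the radius of the data. We ask how small the order can be. For Gaussian and Matérn kernels in fixed dimension $d\ge3$, we show that spectral approximation on $n$ points with regularization $1\le\lambda\le n$ has worst-case order $\widetilde\Theta((n/\lambda)^{2/(d+2)})$, with no bound on the radius. The upper bound is data oblivious, while the lower bound also covers data-dependent kernels. If the approximating kernel must be shift-invariant, like its target, the answer rises to $\widetilde\Theta((n/\lambda)^{2/(d+1)})$. Both exponents come from Fourier restriction estimates. We also determine, up to absolute constants and in every dimension $d\ge3$, the order needed to approximate the Gaussian kernel uniformly on $\mathbb R^d$.

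## 1 Introduction

Han, Zandieh and Avron [HZA22] built random features for kernels of the form
$$\tilde k(x,y)=\sum_{\ell=0}^\infty\langle h_\ell(\|x\|),h_\ell(\|y\|)\rangle\,P_\ell\!\left(\frac{\langle x,y\rangle}{\|x\|\|y\|}\right),\qquad h_\ell:[0,\infty)\to\mathbb R^s,\tag{1}$$
where $P_\ell$ is the Gegenbauer polynomial of degree $\ell$ in dimension $d$. They call $s$ the *order* of this generalized zonal kernel (GZK). In their method it is the number of features produced by each random direction.

The order also has an intrinsic meaning. The kernel (1) has a feature map that commutes with rotations and uses $s$ copies of each space of spherical harmonics. Thus $s$ is the number of radial channels per degree, a basic size parameter of equivariant representations of point sets [BKC13, TSK+18].

To handle the Gaussian kernel on $n$ points of norm at most $r$, [HZA22] truncate a power series at order $s=\max\{\frac d2,\,3.7r^2,\,\frac12\log\frac n{\varepsilon\lambda}\}$. The resulting matrix $\widetilde{\mathbf K}$ is an *$(\varepsilon,\lambda)$-spectral approximation* to the kernel matrix $\mathbf K$, that is,
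$$\frac{\mathbf K+\lambda\mathbf I}{1+\varepsilon}\preceq\widetilde{\mathbf K}+\lambda\mathbf I\preceq\frac{\mathbf K+\lambda\mathbf I}{1-\varepsilon}.\tag{2}$$
Their radial factors are one choice among many. In this work we ask: *what is the least order at which any GZK satisfies (2)?*

### 1.1 Overview of Our Contributions

Write $N=n/\lambda$.

- We construct a random GZK of order $O(\varepsilon^{-2}N^{2/(d+2)}\log N)$ that satisfies (2) with high probability on any fixed dataset, of any radius. The exponent is optimal, even for kernels chosen after seeing the data (Theorem 4). It is the same for the Gaussian kernel and for every Matérn kernel.
- Among shift-invariant GZKs the optimal exponent is $2/(d+1)$ (Theorem 5). So the best equivariant approximations of a shift-invariant kernel are not shift-invariant. Our two constructions differ essentially in one respect: whether the degrees $\ell$ share their random frequencies.
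- The analysis in [HZA22] passes through entrywise error. For the Gaussian kernel we find the optimal order under this stronger requirement, with absolute constants (Theorem 6). In fixed dimension, error $1/N$ costs order $\Theta(N^{2/d})$. When $d\ge N^{\Omega(1)}$, constant order suffices on all of $\mathbb R^d$.

In $\mathbb R^3$ the three exponents are $2/5$, $1/2$ and $2/3$.

### 1.2 Related Work

Expanding isotropic kernels in spherical harmonics and Bessel functions is classical [Yad83]. A shift-invariant GZK of order $s$ has its Fourier transform on at most $s$ spheres. The case of one sphere goes back to Schoenberg [Sch38], and it appears as the bias of orthogonal random features [YSC+16, DK24].

The closest work on several spheres is by Belhadji, Zhu and Marzouk [BZM24], who apply Gauss–Laguerre quadrature to the squared norm of the frequency. Their error bound grows with $\|x-y\|$. We use the same variable in Theorem 6.

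We follow the leverage score framework of Avron et al. [AKM+17]. Their analysis of random Fourier features, applied to whole spheres of frequencies, gives order $\widetilde O(N)$ without a radius bound. We know of no smaller radius-free bound, and of no earlier lower bound on the order.

From harmonic analysis we borrow the Stein–Tomas theorem [Ste93], Sogge's inequality [Sog86], and their extremal examples, namely Knapp's example and the highest-weight harmonics. Other refinements of restriction estimates, through symmetry or angular structure, appear in [MO21, COS17].

## 2 Preliminaries

**Notations.** Throughout, $d\ge3$, $\sigma$ is the uniform probability measure on $\mathbb S^{d-1}$, and $x^\circ=x/\|x\|$. A dataset $x_1,\dots,x_n\in\mathbb R^d$ may contain repeated points. We take $0<\lambda\le n$, so that $N=n/\lambda\ge1$. The positive constants $c,C$ may change from line to line. They depend only on $d$ and the target kernel, except in Theorem 6 and its proof, where they are absolute.

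### 2.1 Generalized Zonal Kernels

Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$. Its dimension is $\alpha_\ell\le C(\ell+1)^{d-2}$, and the orthogonal projection $\Pi_\ell$ onto it has kernel $\alpha_\ell P_\ell(\langle\omega,\omega'\rangle)$, where $|P_\ell|\le P_\ell(1)=1$ on $[-1,1]$ [AH12]. Hence $\varphi_\ell(\omega)=\sqrt{\alpha_\ell}\,P_\ell(\langle\omega,\cdot\rangle)\in\mathcal H_\ell$ satisfies
$$\langle\varphi_\ell(\omega),\varphi_\ell(\omega')\rangle_{L^2(\sigma)}=P_\ell(\langle\omega,\omega'\rangle).$$

A *GZK of order $s\ge1$* is a kernel (1) with Borel functions $h_\ell$ such that $\sum_\ell\|h_\ell(t)\|^2<\infty$ for all $t$, and $h_\ell(0)=0$ for $\ell\ge1$. Its equivariant feature map is $x\mapsto(h_\ell(\|x\|)\otimes\varphi_\ell(x^\circ))_{\ell\ge0}$. We place no bound on the degrees used.

### 2.2 Isotropic Kernels and Bessel Functions

Put $\nu_\ell=\ell+\frac d2-1$, $\mathcal J_\ell(t)=\Gamma(\frac d2)(2/t)^{d/2-1}J_{\nu_\ell}(t)$ and $\Omega=\mathcal J_0$. The *extension operator* is
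$$\mathcal Eg(x)=\int e^{\mathrm i\langle x,\omega\rangle}g(\omega)\,d\sigma(\omega).$$
The Funk–Hecke formula gives $\mathcal EY(x)=\mathrm i^\ell\mathcal J_\ell(\|x\|)Y(x^\circ)$ for $Y\in\mathcal H_\ell$. By Parseval's identity,
$$\Omega(\|x-y\|)=\sum_{\ell\ge0}\alpha_\ell\,\mathcal J_\ell(\|x\|)\,\mathcal J_\ell(\|y\|)\,P_\ell(\langle x^\circ,y^\circ\rangle).\tag{3}$$
So a nonnegative combination of $s$ kernels $\Omega(\rho_i\|x-y\|)$ is a GZK of order $s$.

Our targets are the kernels
$$k(x,y)=\int_{\mathbb R^d}e^{\mathrm i\langle\xi,x-y\rangle}\psi(\|\xi\|)\,d\xi=\int_0^\infty\Omega(\rho\|x-y\|)\,d\mu(\rho),\tag{4}$$
where $d\mu=|\mathbb S^{d-1}|\rho^{d-1}\psi(\rho)\,d\rho$ is a probability measure.

**Assumption 1.** The function $\psi:[0,\infty)\to(0,\infty)$ is nonincreasing, and for some $\theta>1$ the integral
$$M_\gamma=\int_0^\infty\big(\rho^d\psi(\theta\rho)\big)^{\gamma-1}d\mu(\rho)$$
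is finite at $\gamma=\frac2{d+2}$.

Since $\rho^d\psi(\rho)$ is bounded, $M_\gamma$ is then also finite at $\gamma=\frac2{d+1}$. The Gaussian kernel satisfies the assumption with $\theta^2=1+\frac1d$. The Matérn kernels, for which $\psi\propto(1+\rho^2)^{-b}$ with $b>\frac d2$, satisfy it with $\theta=2$. They include the Laplace kernel.

### 2.3 Classical Estimates

We use the following published bounds.

- **Stein–Tomas** [Ste93]. $\|\mathcal Eg\|_{L^p(\mathbb R^d)}\le C\|g\|_{L^2(\sigma)}$ for $p=\frac{2(d+1)}{d-1}$.
- **Sogge** [Sog86]. $\|Y\|_{L^p(\sigma)}\le C(\ell+1)^{\frac{d-2}2(\frac12-\frac1p)}\|Y\|_{L^2(\sigma)}$ for $Y\in\mathcal H_\ell$ and $2\le p\le\frac{2d}{d-2}$.
- **Krasikov** [Kra11, Theorem 5]. $|J_\nu(t)|\le|t^2-\nu^2+\frac14|^{-1/4}$ for $\nu>\frac12$ and $t\ge0$.
- **Szegő** [Sze75, (7.33.6)]. $|P_\ell(\cos\vartheta)|\le C(\ell\sin\vartheta)^{-(d-2)/2}$ for $\ell\ge1$ and $0<\vartheta<\pi$.

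## 3 Random Bessel Factors

Equations (3) and (4) write $k$ as a GZK with a continuum of radial factors, indexed by $\rho$. We sample $s$ of them in each degree.

**Definition 1 (Bessel sketches).** Let $W(\rho)=M_\gamma(\rho^d\psi(\theta\rho))^{1-\gamma}$, and let $Q_\gamma$ be the probability measure $d\mu/W$. Given frequencies $\rho_{\ell,i}$, define a GZK of order $s$ by
$$[h_\ell(t)]_i=\sqrt{\frac{\alpha_\ell W(\rho_{\ell,i})}s}\;\mathcal J_\ell(\rho_{\ell,i}t),\qquad i=1,\dots,s.$$

- In the *shared sketch*, $\gamma=\frac2{d+1}$ and $\rho_{\ell,i}=\rho_i$, with $\rho_1,\dots,\rho_s$ i.i.d. from $Q_\gamma$.
- In the *independent sketch*, $\gamma=\frac2{d+2}$ and all the $\rho_{\ell,i}$ are i.i.d. from $Q_\gamma$.

Both sketches are unbiased and data oblivious, and the shared sketch is shift-invariant by (3). For the Gaussian kernel, $\rho^2$ has a gamma distribution under $Q_\gamma$. At any $t$ where $\sum_\ell\|h_\ell(t)\|^2$ diverges, we reset all $h_\ell(t)$ to zero. For fixed $t$ this has probability zero, because the sum has mean one.

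The independent sketch does better because a single degree obeys a stronger extension estimate than the whole sphere.

**Lemma 2 (Extension from one degree).** *Let $p=\frac{2(d+2)}d$. For every $\ell\ge0$ and $Y\in\mathcal H_\ell$, we have $\|\mathcal EY\|_{L^p(\mathbb R^d)}\le C\|Y\|_{L^2(\sigma)}$, with $C$ independent of $\ell$.*

Next we turn extension estimates into leverage bounds. For $v\in\mathbb C^n$, let $F_v(\xi)=\sum_jv_je^{-\mathrm i\langle\xi,x_j\rangle}$. Let $\mathbf K_\rho$ be the kernel matrix of $\Omega(\rho\|x-y\|)$, and let $\mathbf K_{\rho,\ell}$ be that of its degree-$\ell$ term in (3). Then
$$v^*\mathbf Kv=\int|F_v(\xi)|^2\psi(\|\xi\|)\,d\xi,\qquad v^*\mathbf K_\rho v=\|F_v(\rho\,\cdot)\|^2_{L^2(\sigma)},\qquad v^*\mathbf K_{\rho,\ell}v=\|\Pi_\ell F_v(\rho\,\cdot)\|^2_{L^2(\sigma)}.\tag{5}$$

**Lemma 3 (Leverage of one frequency).** *For every dataset, every $\rho>0$ and every $\ell\ge0$,*
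$$W(\rho)\,\mathbf K_\rho\preceq CN^{\gamma}(\mathbf K+\lambda\mathbf I)\quad\text{if }\gamma=\tfrac2{d+1},\qquad W(\rho)\,\mathbf K_{\rho,\ell}\preceq CN^{\gamma}(\mathbf K+\lambda\mathbf I)\quad\text{if }\gamma=\tfrac2{d+2}.$$

Both lemmas are proved in Appendix A.

## 4 Main Theorems

In this section $k$ is any kernel satisfying Assumption 1.

**Theorem 4 (Optimal order).**

*(a) Let $\varepsilon,\delta\in(0,1)$ and $s\ge C\varepsilon^{-2}N^{2/(d+2)}\log\frac{2N}\delta$. For any fixed dataset of $n$ points, the independent sketch of order $s$ satisfies (2) with probability at least $1-\delta$.*

*(b) Let $\lambda\ge1$ and $r>0$. There is a dataset of $n$ points of norm at most $r$ on which every GZK satisfying (2) with $\varepsilon=\frac12$ has order at least $c\min\{r,N^{2/(d+2)}\}$.*

**Theorem 5 (Optimal shift-invariant order).**

*(a) Let $\varepsilon,\delta\in(0,1)$ and $s\ge C\varepsilon^{-2}N^{2/(d+1)}\log\frac{2N}\delta$. For any fixed dataset of $n$ points, the shared sketch of order $s$ satisfies (2) with probability at least $1-\delta$.*

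*(b) Let $\lambda\ge1$. There is a dataset of $n$ points on which every shift-invariant GZK satisfying (2) with $\varepsilon=\frac12$ has order at least $cN^{2/(d+1)}$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendices C and D.

The exponents are volumes of the hard datasets. A shift-invariant kernel of order $s$ fails on a tube of length about $s$ and width about $\sqrt s$, which has volume $s^{(d+1)/2}$. A general kernel of order $s$ fails on a flat ring around the origin. This ring has extent about $s$ in two directions and $\sqrt s$ in the others, so its volume is $s^{(d+2)/2}$. It contains many directions in which to test a single spherical harmonic along more than $s$ radii.

**Remark.** Some lower bound on $\lambda$ is needed in the parts (b). A dataset has at most $n$ distinct norms, so order $n$ always reproduces $\mathbf K$ exactly.

## 5 Application to the Gaussian Kernel

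Let $s_\infty(d,\eta)$ be the least order of a GZK $\tilde k$ with $|\tilde k(x,y)-e^{-\|x-y\|^2/2}|\le\eta$ for all $x,y\in\mathbb R^d$. When $\eta=\frac{\varepsilon}{2N}$, such a kernel satisfies (2) on all datasets of $n$ points simultaneously.

**Theorem 6 (Uniform approximation).** *Let $d\ge3$ and $L=\log\frac1\eta\ge1$. Up to absolute constant factors,*
$$s_\infty(d,\eta)\asymp\begin{cases}\Big\lceil\dfrac{L}{\log(2d/L)}\Big\rceil&\text{if }L\le d,\\[2mm] d\,\eta^{-2/d}&\text{if }L\ge d.\end{cases}$$
*The upper bounds are attained by deterministic shift-invariant kernels.*

The proof is in Appendix E. Unlike the order used in [HZA22], this quantity is $O(\log\frac1\eta)$ for all $d\ge\log\frac1\eta$, and it falls to a constant as $d$ grows.

Theorem 4 also settles the dependence on the radius.

**Corollary 7.** *Fix $d$, and let $r\ge1$ and $\lambda\ge1$. For the Gaussian kernel and $\varepsilon=\frac12$, the worst-case order over datasets of $n$ points of norm at most $r$ is $\min\{r,N^{2/(d+2)}\}$, up to a factor $O(\log 2N)$.*

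*Proof.* By Theorem 4, it remains to achieve order $O(r\log2N)$. Let $\eta=\frac1{4N}$. Condition $\mu$ on an interval $[0,R]$ of mass at least $1-\eta/4$, where $R=O(\sqrt{\log2N})$. This changes the kernel by at most $\eta/2$. Now replace the conditioned measure by its $s$-point Gauss rule. For $t\le2r$, the $2s$-th derivative of $\rho\mapsto\Omega(\rho t)$ is at most $(2r)^{2s}$ in absolute value. By Taylor's theorem at $R/2$, the further error is at most $2(rR)^{2s}/(2s)!$. This is at most $\eta/2$ for some $s=O(rR+\log2N)$. ∎

**Table 1.** Order of GZK approximations to the Gaussian kernel, for fixed $d$, constant $\varepsilon$ and $\lambda\ge1$.

| Method | Order | Radius bound | Optimality |
|---|---|---|---|
| Truncated series [HZA22] | $O(r^2+\log N)$ | needed | |
| Sampled spheres, via [AKM+17] | $\widetilde O(N)$ | none | |
| Theorem 6 | $O(N^{2/d})$ | none | for entrywise error $1/N$ |
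| Theorem 5 | $\widetilde O(N^{2/(d+1)})$ | none | among shift-invariant GZKs |
| Theorem 4 | $\widetilde O(N^{2/(d+2)})$ | none | among all GZKs |

## 6 Conclusion

We determined, up to one logarithm, how many radial factors a GZK needs in order to spectrally approximate Gaussian and Matérn kernels. These results concern the size of exactly equivariant feature maps. They do not assert that the total number of sampled features is smaller than for methods that give up equivariance.

Two questions remain open. One is whether the logarithm in Theorems 4 and 5 is necessary. The other is the order required of a single kernel that satisfies (2) on all datasets at once. For the Gaussian kernel, our results place it between $cN^{2/(d+2)}$ and $CN^{2/d}$.

## References

- [AH12] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- [AKM+17] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
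- [BKC13] A. Bartók, R. Kondor and G. Csányi. On representing chemical environments. *Phys. Rev. B* 87, 2013.
- [BZM24] A. Belhadji, Q. J. Zhu and Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231.
- [COS17] E. Carneiro, D. Oliveira e Silva and M. Sousa. Sharp mixed norm spherical restriction. arXiv:1710.10365.
- [DK24] N. Demni and H. Kadri. Orthogonal random features: explicit forms and sharp inequalities. TMLR, 2024.
- [HZA22] I. Han, A. Zandieh and H. Avron. Random Gegenbauer features for scalable kernel methods. arXiv:2202.03474.
- [Kra11] I. Krasikov. Some asymptotics for the Bessel functions with an explicit error term. arXiv:1107.2007.
- [MO21] R. Mandel and D. Oliveira e Silva. The Stein–Tomas inequality under the effect of symmetries. arXiv:2106.08255.
- [RW06] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
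- [Sch38] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.
- [Sog86] C. Sogge. Oscillatory integrals and spherical harmonics. *Duke Math. J.* 53, 1986.
- [Ste93] E. Stein. *Harmonic Analysis*. Princeton, 1993.
- [Sze75] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571.
- [TSK+18] N. Thomas et al. Tensor field networks. arXiv:1802.08219.
- [Wat44] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.
- [Yad83] M. I. Yadrenko. *Spectral Theory of Random Fields*. Optimization Software, 1983.
- [YSC+16] F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. NeurIPS, 2016.

## A Leverage of the Bessel Factors

**Proof of Lemma 2.** In polar coordinates,
$$\|\mathcal EY\|_p^p=C\,\|Y\|_{L^p(\sigma)}^p\int_0^\infty|J_{\nu_\ell}(t)|^p\,t^{4/d-1}\,dt,$$
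because $d-1-\frac{(d-2)p}2=\frac4d-1$. We have $p\le\frac{2d}{d-2}$ and $\frac12-\frac1p=\frac1{d+2}$. Sogge's inequality therefore gives $\|Y\|_p^p\le C(\ell+1)^{(d-2)/d}\|Y\|_2^p$.

Suppose $\nu_\ell>\frac12$, and let $\kappa=(\nu_\ell^2-\frac14)^{1/2}\ge c(\ell+1)$. By Krasikov's bound and the substitution $t=\kappa u$, the integral is at most
$$\kappa^{4/d-p/2}\int_0^\infty|u^2-1|^{-p/4}u^{4/d-1}\,du.$$
Here $\frac4d-\frac p2=-\frac{d-2}d<0$ and $p<4$. So the last integral converges, and the two powers of $\ell+1$ cancel. The only remaining case is $d=3$, $\ell=0$, where $\sin\|x\|/\|x\|$ lies in $L^{10/3}(\mathbb R^3)$. ∎

**Proof of Lemma 3.** Take either $V=L^2(\sigma)$ with $p=\frac{2(d+1)}{d-1}$, or $V=\mathcal H_\ell$ with $p=\frac{2(d+2)}d$. In both cases $\gamma=1-\frac2p$. By the Stein–Tomas theorem or Lemma 2, $\|\mathcal Eg\|_p\le C\|g\|_2$ on $V$.

Fix a Schwartz function $\chi$ whose Fourier transform $\hat\chi(\xi)=\int\chi(x) e^{-\mathrm i\langle\xi,x\rangle}dx$ equals $1$ on the unit sphere, is bounded by $1$, and vanishes for $\|\xi\|\ge\theta$. Put $u(x)=\sum_jv_j\chi(x-\rho x_j)$, so that $\hat u(\xi)=\hat\chi(\xi)F_v(\rho\xi)$. For a unit vector $g\in V$, Hölder's inequality gives
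$$\Big|\int F_v(\rho\omega)\overline{g(\omega)}\,d\sigma\Big|=\Big|\int u\,\overline{\mathcal Eg}\,dx\Big|\le C\|u\|_{p/(p-1)}\le C\|u\|_1^{\gamma}\|u\|_2^{1-\gamma}.$$
By Cauchy–Schwarz, $\|u\|_1^2\le Cn\|v\|^2=CN\lambda\|v\|^2$. By Plancherel's theorem, (5) and the monotonicity of $\psi$,
$$\|u\|_2^2\le\rho^{-d}\int_{\|\xi\|\le\theta\rho}|F_v(\xi)|^2d\xi\le\frac{v^*\mathbf Kv}{\rho^d\psi(\theta\rho)}.$$
Take the supremum over $g$, and let $\Pi_V$ be the projection onto $V$. We obtain
$$W(\rho)\|\Pi_VF_v(\rho\,\cdot)\|^2\le CN^\gamma(\lambda\|v\|^2)^\gamma(v^*\mathbf Kv)^{1-\gamma}\le CN^\gamma\,v^*(\mathbf K+\lambda\mathbf I)v.$$
By (5), this is the claim. ∎

## B Proof of Theorems 4(a) and 5(a)

We use the intrinsic-dimension Bernstein inequality [Tro15, Theorem 7.7.1]. Let $\mathbf X_a$ be finitely many independent centered Hermitian matrices with $\|\mathbf X_a\|\le\Lambda$ and $\sum_a\mathbb E\mathbf X_a^2\preceq\mathbf V$. Then for $t\ge\|\mathbf V\|^{1/2}+\Lambda/3$,
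$$\Pr\Big[\Big\|\sum_a\mathbf X_a\Big\|\ge t\Big]\le8\,\frac{\operatorname{Tr}\mathbf V}{\|\mathbf V\|}\exp\Big(\frac{-t^2/2}{\|\mathbf V\|+\Lambda t/3}\Big).$$

Let $\mathbf B=(\mathbf K+\lambda\mathbf I)^{-1/2}$ and $\mathbf D=\mathbf{BKB}$. Then $\mathbf D\preceq\mathbf I$ and $\operatorname{Tr}\mathbf D\le N$. The matrix $\mathbf B\widetilde{\mathbf K}\mathbf B$ is a sum of independent positive semidefinite matrices $\mathbf R_a$. These are $s^{-1}W(\rho_i)\mathbf B\mathbf K_{\rho_i}\mathbf B$ for the shared sketch, and $s^{-1}W(\rho_{\ell,i})\mathbf B\mathbf K_{\rho_{\ell,i},\ell}\mathbf B$ for the independent one. Their means sum to $\mathbf D$, and Lemma 3 gives $\|\mathbf R_a\|\le\Lambda:=CN^\gamma/s$.

For $\mathbf X_a=\mathbf R_a-\mathbb E\mathbf R_a$ we have $\mathbb E\mathbf X_a^2\preceq\Lambda\,\mathbb E\mathbf R_a$. So we may take $\mathbf V=\Lambda(\mathbf D+e_1e_1^\top)$, for which $\Lambda\le\|\mathbf V\|\le2\Lambda$. The choice of $s$ makes $t=\varepsilon/2$ admissible, and gives
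$$\Pr\big[\|\mathbf B(\widetilde{\mathbf K}-\mathbf K)\mathbf B\|>\varepsilon/2\big]\le8(N+1)e^{-\varepsilon^2/(20\Lambda)}\le\delta.$$
For the infinite sum, apply the inequality to partial sums and use Fatou's lemma. The sum converges almost surely because its expected trace is finite. Finally, $1-\frac\varepsilon2\ge\frac1{1+\varepsilon}$ and $1+\frac\varepsilon2\le\frac1{1-\varepsilon}$, so (2) follows. ∎

## C Proof of Theorem 4(b)

With $\varepsilon=\frac12$, condition (2) implies
$$\tfrac23(\mathbf K+\lambda\mathbf I)\preceq\widetilde{\mathbf K}+\lambda\mathbf I,\qquad\widetilde{\mathbf K}\preceq2\mathbf K+\lambda\mathbf I.\tag{6}$$
These inequalities pass to subsets of the data, and they hold for complex test vectors.

For each $s\ge1$ we construct at most $C_1\lambda s^{(d+2)/2}$ points, of norm at most $C_1s$, on which no GZK of order $s$ satisfies (6). Here $C_1\ge1$. The theorem follows by taking $s=\lfloor\min\{r,N^{2/(d+2)}\}/C_1\rfloor$ and padding the dataset to $n$ points. If this $s$ is zero, there is nothing to prove.

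**Radii.** Let $\nu=\nu_s$. The function $y(t)=\sqrt t\,J_\nu(t)$ solves $y''+qy=0$ with $q(t)=1-(\nu^2-\frac14)/t^2$. On $[2\nu,\infty)$ the function $q$ is increasing and at least $\frac34$. By Sturm comparison, $J_\nu$ has $2s$ distinct zeros $a_1,\dots,a_{2s}$ in $[2\nu,2\nu+8s]$.

On $[2\nu,\infty)$, the quantity $y^2+y'^2/q$ has derivative $-q'y'^2/q^2\le0$ and limit $2/\pi$. Hence $J_\nu'(a_i)^2\ge\frac3{2\pi a_i}$. We also have the Fourier–Bessel orthogonality relation [Wat44]
$$\int_0^1J_\nu(a_i\rho)J_\nu(a_{i'}\rho)\,\rho\,d\rho=\tfrac12J_\nu'(a_i)^2\,\mathbb 1_{\{i=i'\}}.$$
Since $\psi\ge\psi(1)$ on $[0,1]$, every $f\in\mathbb R^{2s}$ satisfies
$$\int\Big(\sum_if_i\,\mathcal J_s(\rho a_i)\Big)^2d\mu(\rho)\ge c\sum_if_i^2\,a_i^{2-d}J_\nu'(a_i)^2\ge c\,s^{1-d}\|f\|^2.\tag{7}$$

**Directions.** Let $\zeta(\omega)=\langle\omega,e_1\rangle+\mathrm i\langle\omega,e_2\rangle$ and $Y=\zeta^s\in\mathcal H_s$. From
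$$\int|\zeta|^t\,d\sigma=\frac{\Gamma(\frac d2)\Gamma(1+\frac t2)}{\Gamma(\frac{d+t}2)}$$
we get $\|Y\|_2^2/\|Y\|_1^2\ge cs^{(d-2)/2}$.

Draw $\omega_1,\dots,\omega_m$ independently from the probability measure $|Y|\,d\sigma/\|Y\|_1$. Set
$$z_j=\frac{Y(\omega_j)}{m\,|Y(\omega_j)|},\qquad S_\ell=\sum_jz_j\,\varphi_\ell(\omega_j).$$
Then $\mathbb ES_\ell=\Pi_\ell Y/(\sqrt{\alpha_\ell}\,\|Y\|_1)$. This vanishes for $\ell\ne s$, and $\|\mathbb ES_s\|^2\ge cs^{(d-2)/2}/\alpha_s$. We claim that
$$\mathbb E\sup_{\ell\ge0}\|S_\ell-\mathbb ES_\ell\|^2\le C/m.\tag{8}$$

Let $\vartheta_{jj'}$ be the angle between $\omega_j$ and $\omega_{j'}$, and let $\epsilon_j$ be independent random signs. By symmetrization, the left side of (8) is at most $4(\frac1m+\mathbb E\sup_\ell|Z_\ell|)$, where
$$Z_\ell=\sum_{j\ne j'}\epsilon_j\epsilon_{j'}\operatorname{Re}(z_j\bar z_{j'})P_\ell(\cos\vartheta_{jj'}).$$
Szegő's bound and $|P_\ell|\le1$ give $P_\ell(\cos\vartheta)^2\le C((\ell+1)\sin\vartheta)^{-2/3}$. With $U=\sum_{j\ne j'}(\sin\vartheta_{jj'})^{-2/3}$, it follows that
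$$\mathbb E_\epsilon Z_\ell^2\le Cm^{-4}(\ell+1)^{-2/3}U.$$
Bonami's inequality for quadratic polynomials in random signs states that $\mathbb E_\epsilon Z_\ell^4\le81(\mathbb E_\epsilon Z_\ell^2)^2$. Since $\sum_\ell(\ell+1)^{-4/3}$ converges,
$$\mathbb E_\epsilon\sup_\ell|Z_\ell|\le\Big(\sum_\ell\mathbb E_\epsilon Z_\ell^4\Big)^{1/4}\le Cm^{-2}U^{1/2}.$$

It remains to show that $\mathbb EU\le Cm^2$. The number $\sin\vartheta_{jj'}$ is the distance from $\omega_j$ to the line $\mathbb R\omega_{j'}$. Projecting onto the first two coordinates gives
$$\sin\vartheta_{jj'}\ge|\zeta(\omega_j)|\,\big|\sin(\arg\zeta(\omega_j)-\arg\zeta(\omega_{j'}))\big|.$$
The argument of $\zeta(\omega_j)$ is uniform and independent of its modulus, and $|\sin|^{-2/3}$ is integrable over a period. The sampling weight increases with $|\zeta|$, so $\mathbb E|\zeta(\omega_j)|^{-2/3}\le\int|\zeta|^{-2/3}d\sigma<\infty$. This proves (8).

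Now take $m=\lceil A\lambda s^{d/2}\rceil$ for a large constant $A$, and fix directions for which the supremum in (8) is at most $C/m$. Since $\alpha_s\le Cs^{d-2}$, for large $A$ we have
$$\|S_s\|^2\ge c\,s^{(d-2)/2}/\alpha_s,\qquad\|S_\ell\|^2\le C/m\quad(\ell\ne s),\tag{9}$$
with $c,C$ independent of $A$.

**The dataset.** Take the $2sm$ points $a_i\omega_j$. Suppose that a GZK of order $s$, with factors $h_\ell$, satisfies (6) on them.

Let $\mathbf K_0$ be the kernel matrix of $k$ on the $2s$ points $a_i\omega_1$. Its trace is $2s$, so fewer than $s$ of its eigenvalues exceed $2$. Hence $f^\top\mathbf K_0f\le2\|f\|^2$ on a subspace of dimension at least $s+1$. That subspace contains a unit vector $f$ with
$$\sum_if_ih_s(a_i)=0\in\mathbb R^s.$$
Apply the second inequality of (6) to $f$ on these $2s$ points. Since $P_\ell(1)=1$,
$$\sum_\ell\Big\|\sum_if_ih_\ell(a_i)\Big\|^2\le4+\lambda\le5\lambda.$$

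Now test the whole dataset with $v_{ij}=f_iz_j$, for which $\|v\|^2=1/m$. The degree-$s$ term vanishes, so (9) gives
$$v^*(\widetilde{\mathbf K}+\lambda\mathbf I)v=\sum_{\ell\ne s}\|S_\ell\|^2\Big\|\sum_if_ih_\ell(a_i)\Big\|^2+\frac\lambda m\le\frac{C\lambda}m\le\frac CA\,s^{-d/2}.$$
For the target kernel we keep only the degree-$s$ term. By (7) and (9),
$$v^*\mathbf Kv\ge\|S_s\|^2\,\alpha_s\int\Big(\sum_if_i\,\mathcal J_s(\rho a_i)\Big)^2d\mu\ge c\,s^{-d/2}.$$
For large $A$ this contradicts the first inequality of (6). ∎

## D Proof of Theorem 5(b)

**Shift-invariant GZKs.** Let $\tilde k$ be a shift-invariant GZK of order $s$. It is a function of $\|x-y\|$. This function is continuous, because (1) converges uniformly when $x$ and $y$ lie on a fixed sphere. By Bochner's theorem, $\tilde k=\int\Omega(\rho\|x-y\|)\,d\tilde\mu(\rho)$ for a finite measure $\tilde\mu$ on $[0,\infty)$.

Comparing degree-zero terms gives
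$$\int\Omega(a\rho)\Omega(b\rho)\,d\tilde\mu(\rho)=\langle h_0(a),h_0(b)\rangle.$$
So the continuous functions $\rho\mapsto\Omega(a\rho)$ span a space of dimension at most $s$ on the support of $\tilde\mu$. For distinct $\rho_0,\dots,\rho_s\ge0$, the functions $a\mapsto\Omega(a\rho_i)$ are linearly independent, since their Taylor coefficients form a Vandermonde system in the $\rho_i^2$. Hence $\tilde\mu$ is supported on at most $s$ points.

**The dataset.** Let $c_0=\inf_{t\ge1}(1-\Omega(t))>0$ and $\eta=c_0/12$. Choose $\Delta>0$ with $1-k(0,\Delta e_1)\le\eta$. For $T=\lceil A\sqrt s\rceil$ with $A\ge2$, let
$$G=\Delta\cdot\big(\{1,\dots,T^2\}\times\{1,\dots,T\}^{d-1}\big),\qquad M=|G|=T^{d+1}.$$
Repeat each point of $G$ exactly $\lceil\lambda/\eta\rceil$ times. This uses $O(\lambda s^{(d+1)/2})$ points, so by padding as in Appendix C it suffices to show that (6) fails.

Suppose (6) holds. Testing with vectors that are constant on copies shows that (6) holds on $G$ with $\lambda$ replaced by some $\lambda'\le\eta$. From now on, matrices are indexed by $G$.

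**A heavy frequency.** Testing at one point gives $\tilde\mu([0,\infty))\ge\frac23-\frac\eta3\ge\frac12$. Testing with the difference of two neighbors gives
$$2\int(1-\Omega(\rho\Delta))\,d\tilde\mu\le4\eta+2\lambda'\le6\eta.$$
Thus $\tilde\mu([1/\Delta,\infty))\le3\eta/c_0=\frac14$. So some $\rho<1/\Delta$ carries mass at least $\frac1{4s}$.

**Knapp's example.** Let $v_x=e^{\mathrm i\rho\langle x,e_1\rangle}$ for $x\in G$, and suppose $\|\omega-e_1\|\le1/(2\sqrt d\,T)$. The first coordinate of $\omega-e_1$ is then at most $1/(8dT^2)$ in absolute value. Therefore $|\rho\langle\omega-e_1,x\rangle|\le1$ on $G$, and $|F_v(\rho\omega)|\ge M/2$. This cap has measure at least $cT^{1-d}$, so by (5),
$$v^*\widetilde{\mathbf K}v\ge\frac cs\,M^2T^{1-d}=\frac{cT^2}s\,M\ge cA^2M.$$

On the other hand, $F_v$ is periodic under $(2\pi/\Delta)\mathbb Z^d$, with mean square $M$. The periodization of $\psi(\|\cdot\|)$ is bounded, because this function is bounded, radially nonincreasing and integrable. Hence $v^*(2\mathbf K+\lambda'\mathbf I)v\le CM$. For large $A$ this contradicts (6). ∎

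## E Proof of Theorem 6

### E.1 Lower Bound

Consider the integral operator $T$ of the Gaussian kernel with respect to a centered isotropic Gaussian probability measure. By Mehler's formula [RW06, Section 4.3.1], its eigenvalues are $(1-B)^dB^j$ for $j\ge0$. Every $B\in(0,1)$ arises for some variance.

The $j$-th eigenspace consists of a fixed radial function times the rescaled Hermite polynomials of total degree $j$. As a representation of $O(d)$ it is $\mathcal H_j\oplus\mathcal H_{j-2}\oplus\cdots$. So on radial functions tensored with $\mathcal H_\ell$, the operator is $T_\ell\otimes I$, where $T_\ell$ has eigenvalues $(1-B)^dB^{\ell+2i}$ for $i\ge0$.

The operator $\widetilde T$ of a bounded GZK of order $s$ has the same block form, with each $\widetilde T_\ell$ of rank at most $s$. If its uniform error is at most $\eta$, the Eckart–Young theorem in each block gives
$$\eta^2\ge\|T-\widetilde T\|_{\rm HS}^2\ge\sum_\ell\alpha_\ell\sum_{i\ge s}(1-B)^{2d}B^{2\ell+4i}=B^{4s}\|T\|_{\rm HS}^2=B^{4s}\Big(\frac{1-B}{1+B}\Big)^d.$$
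With $B=\tanh t$, this says that $L\le2s\log\coth t+dt$ for all $t>0$.

- If $L\le d$, take $t=\frac L{2d}$. Then $\coth t\le1+\frac1t\le\frac{3d}L$, so $s\ge\frac{L}{4\log(3d/L)}$. Also $s\ge1$.
- If $L\ge d$, take $t=\frac Ld-\frac12$. Then $\log\coth t\le4e^{-2t}$, so $s\ge\frac d{16e}e^{2L/d}$.

### E.2 Order $O(d\,\eta^{-2/d})$ for Every $\eta$

Let $a=d/2$. For $t\ge0$, put
$$f_t(u)=\Omega(t\sqrt{2u})=\sum_{m\ge0}\frac{(-t^2u/2)^m}{m!\,(a)_m}.$$
Termwise integration gives, for $\operatorname{Re}z>0$,
$$\frac1{\Gamma(a)}\int_0^\infty u^{a-1}e^{-zu}f_t(u)\,du=z^{-a}e^{-t^2/(2z)}.\tag{10}$$
The right side has modulus at most $|z|^{-a}$, uniformly in $t$. At $z=1$ it is the Gaussian kernel at distance $t$. It therefore suffices to find a quadrature rule for this integral whose nodes and nonnegative weights do not depend on $t$.

Let $\chi$ be the convolution of $\mathbb 1_{[0,d]}$ with $d$ copies of $\mathbb 1_{[0,1]}$. It is supported on $[0,2d]$, and $\sum_{j\ge-1}\chi(u-jd)=1$ for $u>0$. Define the continuous, compactly supported functions
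$$G_j(u)=\mathbb 1_{\{u>0\}}\frac{u^{a-1}e^{-u}}{\Gamma(a)}\,\chi(u-jd)\,f_t(u),\qquad b_j(u)=e^{-u/2}\chi(u-jd).$$
Then $\sum_{j\ge-1}\int G_j=e^{-t^2/2}$. With $z=\frac12+\mathrm i\tau'$, we have
$$|\hat b_j(\tau')|=\Big|e^{-jdz}\,\frac{1-e^{-dz}}z\Big(\frac{1-e^{-z}}z\Big)^d\Big|\le e^{-ja}\Big(\frac2{|z|}\Big)^{d+1}.$$

To bound $\hat G_j(\tau)$, insert the Fourier inversion formula for $b_j$ and apply (10) at $z'=\frac12+\mathrm i(\tau-\tau')$. Since $|\tau|\le|z|+|z'|\le4|z||z'|$,
$$|\hat G_j(\tau)|\le\frac{e^{-ja}}{2\pi}\int\Big(\frac2{|z|}\Big)^{d+1}\Big(\frac{4|z|}{|\tau|}\Big)^ad\tau'\le e^{-ja}\Big(\frac{32}{|\tau|}\Big)^a.$$
The last step uses $|z|^{-a-1}\le2^{a-1}|z|^{-2}$ and $\int|z|^{-2}d\tau'=2\pi$. As $a\ge\frac32$, Poisson summation applies, and for any step $\delta_j>0$ it gives
$$\Big|\delta_j\sum_{m\ge1}G_j(m\delta_j)-\int G_j\Big|\le\sum_{m\ne0}\Big|\hat G_j\Big(\frac{2\pi m}{\delta_j}\Big)\Big|\le6e^{-ja}(6\delta_j)^a.$$

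Choose $\delta_j=\frac1{100}\,\eta^{2/d}e^{j/2}$. The errors then sum to at most $12\cdot10^{-a}\eta\le\eta$. Block $j$ has at most $(j+2)d/\delta_j$ nodes of nonzero weight, and these counts sum to $O(d\,\eta^{-2/d})$.

This proves the upper bound for $L\ge d$. It also covers $d/432\le L\le d$, where both expressions in the theorem are of order $d$.

### E.3 The Range $L\le d/432$

Let $w=4\sqrt{dL}\le a/2$ and $I=[a-w,a+w]$. The gamma law with shape $a$ gives mass at most $2e^{-w^2/(8a)}=2e^{-4L}\le\eta/8$ to the complement of $I$. Let $\mu'$ be this law conditioned on $I$. By (10),
$$\Big|\int f_t\,d\mu'-e^{-t^2/2}\Big|\le\eta/4.$$
Let $\mu''$ be the $s$-point Gauss rule of $\mu'$. It is a probability measure on $I$ that agrees with $\mu'$ on polynomials of degree below $2s$. We show that $|\int f_t\,d(\mu'-\mu'')|\le\eta/2$ for all $t$. Write $\Omega_d$ for $\Omega$ in dimension $d$.

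**Large distances, $t^2\ge24L$.** The equation $\Omega''+\frac{d-1}x\Omega'+\Omega=0$ shows that $\Omega^2+\Omega'^2$ is nonincreasing. The product formula for Bessel functions gives $0\le\Omega_d(x)\le e^{-x^2/(2d)}$ up to the first positive zero, which exceeds $\frac d2-1$ [Wat44]; see also [DK24]. Moreover, $\Omega_d'(x)=-\frac xd\Omega_{d+2}(x)$.

At $x_0=\sqrt{12dL}\le\frac d6\le\frac d2-1$, these facts give $\Omega^2+\Omega'^2\le2e^{-x_0^2/(2d)}$. Hence $|\Omega(x)|\le\sqrt2\,e^{-3L}\le\eta/4$ for all $x\ge x_0$. For $u\in I$ we have $t\sqrt{2u}\ge x_0$, so both integrals are at most $\eta/4$ in absolute value.

**Small distances, $t^2\le24L$.** Differentiating the series gives
$$f_t^{(m)}(u)=\frac{(-t^2/2)^m}{(a)_m}\,\Omega_{d+2m}(t\sqrt{2u}),$$
so $|f_t^{(m)}|\le(t^2/d)^m$. Let $\beta=\log(d/L)$, $s=\lceil192L/\beta\rceil$ and $m=2s$. Taylor's theorem at $u=a$ bounds the difference of the two integrals by
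$$\frac{2(t^2w/d)^m}{m!}\le2\Big(\frac{96e\,L\,e^{-\beta/2}}m\Big)^m\le2\Big(\frac{e\beta}4e^{-\beta/2}\Big)^m\le2e^{-m\beta/4}\le2e^{-96L}\le\frac\eta2.$$

Thus $\int\Omega(\sqrt{2u}\,\|x-y\|)\,d\mu''(u)$ is a shift-invariant GZK of order $\lceil192L/\log(d/L)\rceil$ with uniform error at most $\eta$. ∎
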